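# Posterior Concentration for ABC via Classification: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian Computation (ABC) via classification keeps a prior draw when a trained classifier reports a small Kullback–Leibler (KL) divergence between real and fake data. Wang, Kaji and Ročková (2022) gave a concentration rate for the resulting posterior. We give a short proof that starts from the entropy and moment assumptions and imports no result from empirical process theory. The main device is chaining along decreasing upper brackets, which requires neither truncation nor Bernstein norms. The proof yields the original rate, a sharper one, and the limiting posterior shape. The original statement needs one correction. Its bound on the classifier's loss must be more than a bound in probability, and we give a counterexample without such a strengthening. A bounded moment of order 1/4 suffices for the original rate.

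**Keywords:** Approximate Bayesian Computation, Bracketing, Classification, Posterior Concentration

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample from $P_{\theta_0}$, a member of a family $\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$ whose densities $p_\theta$ can be simulated from but not evaluated. Accept/reject ABC draws $\theta$ from a prior, generates fake data from $P_\theta$, and keeps $\theta$ if a discrepancy between the two samples is at most $\epsilon_n$. We study how close the kept values are to $\theta_0$.

Frazier et al. (2018) answered this question for summary statistics, and Bernton et al. (2019) for the Wasserstein distance. Both weigh the chance of accepting a distant parameter against the prior mass near the truth. Legramanti et al. (2022) treated integral probability semimetrics, a class that does not contain the KL divergence. Jiang et al. (2018) used a nearest-neighbor KL estimator, and Gutmann et al. (2018) used classification accuracy. Wang, Kaji and Ročková (2022), henceforth WKR, estimate the KL divergence with a classifier. Their main result, Theorem 7, states that the posterior concentrates on KL balls of radius

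$$
\lambda_n=\epsilon_n+M_nC_n\delta_n\epsilon_n^{-\kappa}+\sqrt{M_n}\,n^{-1/2}\epsilon_n^{-\kappa/2}. \tag{1}
$$

Here $\delta_n$ is the rate of the classifier, $\kappa$ is a prior mass exponent, and $M_n,C_n\to\infty$ arbitrarily slowly.

The only proof we know is that of WKR, and much of it lies in other papers. It uses the classifier rate of Kaji et al. (2020, Theorem S.1) and the estimates of Kaji and Ročková (2023, Theorem 4.1 and Lemma 2.1). These rest on Hellinger bounds for the Bernstein norm, since refined by Kaji (2026), and on a bracketing maximal inequality in that norm (van der Vaart and Wellner, 1996, Section 3.4). That inequality is in turn proved by chaining with adaptive truncation (Ossiander, 1987; Pollard, 2002).

We replace all of this by Markov's inequality and union bounds. Three observations make this possible.

1. The classifier rate needs only an upper bound on the training objective. Along decreasing upper brackets the chaining increments are nonpositive, so second moments control their upper tails and nothing has to be truncated.
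2. The KL estimate is needed to accuracy $\delta_n$ rather than $\delta_n^2$. One layer of brackets gives this accuracy, so no second maximal inequality is needed.
3. A one-line inequality for conditional probabilities replaces the random normalizing constant of the posterior by a deterministic one.

Several ingredients are classical. One-sided likelihood ratio bounds under bracketing are due to Wong and Shen (1995), whose Theorem 1 is the closest relative of our Lemmas 1 and 2. Averaging with 1 inside a logarithm goes back to Birgé and Massart (1993). Nested brackets and dyadic shells are standard (van der Vaart and Wellner, 1996), as is the sub-Gaussian lower tail of nonnegative sums (Maurer, 2003). We have not found nesting and this tail bound combined to remove truncation. Our use of the conditional moments in Assumption 2 follows Kaji and Ročková (2023), and the last step follows the outline of Frazier et al. (2018).

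The theorem of WKR cannot be proved exactly as printed, because it is false when the $O_P$ in their Assumption 1 is taken literally (Appendix A). Their Appendix H.2 discards the event that training fails because it has small probability, but its probability *given acceptance* need not be small. Their argument therefore concerns the posterior conditioned also on successful training. We prove that statement with no added condition. We prove the printed conclusion under a tail condition on training failure whose order cannot be improved.

Section 2 describes the procedure, Section 3 states the results, and Section 4 is a discussion. The counterexample is in Appendix A and all proofs are in Appendix B.

*Notation.* We write $P_0=P_{\theta_0}$, $p_0=p_{\theta_0}$ and $Qf=\int f\,dQ$. The bracketing number $N_{[]}(\eta,\mathcal F,d)\ge1$ counts the brackets of $d$-size at most $\eta$ needed to cover $\mathcal F$, and $J_{[]}(R,\mathcal F,d)=\int_0^R\sqrt{1+\log N_{[]}(\eta,\mathcal F,d)}\,d\eta$. The constant $c>0$ and the constants implicit in $\lesssim$ do not depend on $n$, $\theta$ or any radius. Finally, $x_n\gg y_n$ means $y_n/x_n\to0$.

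## 2. ABC with a Classification-Based KL Estimator

Given $\theta$, let $\tilde{\mathbf X}^\theta$ consist of $m$ i.i.d. draws from $P_\theta$, independent of $\mathbf X$. Denote the empirical measures of the two samples by $\mathbb P_n$ and $\mathbb P_m^\theta$. A classifier $\hat D$ is chosen from a sieve $\mathcal D_n$ of $(0,1)$-valued functions, measurably in $\theta$ and the data, so as to make

$$
\mathbb M(D)=\mathbb P_n\log D+\mathbb P_m^\theta\log(1-D)
$$

large. Its target is the oracle $D_\theta=p_0/(p_0+p_\theta)$. We call $\Delta=\mathbb M(D_\theta)-\mathbb M(\hat D)$ the *training gap*. The true, empirical and estimated divergences, all functions of $\theta$, are

$$
K=P_0\log\frac{p_0}{p_\theta},\qquad K_n=\mathbb P_n\log\frac{p_0}{p_\theta},\qquad \hat K=\mathbb P_n\log\frac{\hat D}{1-\hat D}.
$$

Let $P$ be the joint law of the two samples for fixed $\theta$. Let $\Pi$ be the law of $(\theta,\tilde{\mathbf X}^\theta)$ when $\theta$ follows the prior and $\mathbf X$ is held fixed. By Fubini's theorem, $P_0^{(n)}\Pi(E)=\int P(E)\,d\Pi(\theta)$ for every event $E$. The ABC posterior is $\Pi(\,\cdot\mid\hat K\le\epsilon_n)$.

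## 3. Frequentist Analysis

We first bound the errors of $\hat D$ and $\hat K$, and then deduce the concentration rate and the shape of the posterior.

### 3.1 Rates for the Estimation Errors

For $[0,1]$-valued functions, define

$$
d_\theta(D,D')^2=(P_0+P_\theta)\Big[\big(\sqrt D-\sqrt{D'}\big)^2+\big(\sqrt{1-D}-\sqrt{1-D'}\big)^2\Big].
$$

Put $\hat d=d_\theta(\hat D,D_\theta)$ and $\mathcal D(R)=\{D\in\mathcal D_n:d_\theta(D,D_\theta)\le R\}$. Fix $\delta_n>0$ and $C_n\to\infty$ such that $\rho_n:=C_n\delta_n\to0$. As in Remark 4 of WKR, the next two assumptions are uniform in $\theta$.

**Assumption 1.** The ratio $n/m$ is bounded, $\Delta\le O_P(\delta_n^2)$, and for some $\beta<2$,

$$
J_{[]}(R,\mathcal D(R),d_\theta)\lesssim\sqrt n\,\delta_n^2\,(R/\delta_n)^\beta\qquad\text{for all }R\ge\delta_n. \tag{2}
$$

Condition (2) writes out the entropy bound and decreasing majorant of WKR. Since $J_{[]}(R,\cdot,\cdot)\ge R$, it forces $\delta_n\gtrsim n^{-1/2}$, and hence $n\rho_n^2\to\infty$.

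**Assumption 2.** There is $\Lambda\ge1$ such that $P_0(p_0/p_\theta)\le\Lambda$ and the following hold.

- If $D\in\mathcal D(\rho_n)$ and $v$ is $D_\theta/D$ or $(1-D_\theta)/(1-D)$, then $P_0(v\mid v\ge25/16)\le\Lambda$ whenever the conditioning event has positive probability.
- The $\rho_n$-brackets $[l,u]$ covering $\mathcal D(\rho_n)$ can be chosen so that $P_0(\sqrt{u/l}-1)^2$ and $P_0(\sqrt{(1-l)/(1-u)}-1)^2$ are at most $\Lambda\,d_\theta(l,u)$.

WKR print the first condition at radius $\delta_n$ but apply it at radius $C_n\delta_n$ in their Appendix H.1, so we state it at that radius. Our bracket conditions are weaker than theirs, and we do not need their bound on $P_0(p_0/p_\theta)^2$.

The first lemma contains our only chaining argument.

**Lemma 1 (One-Sided Chaining).** *Let $\mathbb Q_k$ be the empirical measure of $k$ i.i.d. draws from $Q$, and let $R>0$ and $0<\gamma\le1/2$. Let $\mathcal F$ be a class of nonnegative functions such that $\|f-1\|_{L^2(Q)}\le R$ for all $f\in\mathcal F$ and $J_{[]}(R,\mathcal F,L^2(Q))\le\gamma\sqrt k\,R^2$. Then, with probability at least $1-e^{-\gamma^2kR^2}$,*

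$$
\mathbb Q_k\log f\le Qf-1+36\gamma R^2\qquad\text{for all }f\in\mathcal F.
$$

**Lemma 2 (Classifier Error).** *Under Assumption 1, for large $n$, all $\theta$ and all $r\ge\rho_n$,*

$$
P(\hat d>r,\ \Delta\le r^2/2)\lesssim e^{-cnr^2}.
$$

**Lemma 3 (KL Error).** *Let Assumptions 1 and 2 hold and put $A=55\Lambda^{3/2}$. For large $n$, all $\theta$ and all $r\in[\rho_n,1]$:*

*(a)* $P(|K_n-K|>Ar)\le2e^{-nr^2}$;

*(b)* $P(K_n-\hat K>Ar,\ \Delta\le r^2/2)\lesssim e^{-cnr^2}$;

*(c)* $P(|\hat K-K_n|>A\rho_n,\ \hat d\le\rho_n)\lesssim e^{-cn\rho_n}$.

The three lemmas are proved in Appendices B.1–B.3.

### 3.2 Concentration of the Posterior

**Assumption 3 (Prior Mass).** For some $\kappa>0$ and all small $\epsilon>0$, $\Pi(K<\epsilon^2)\gtrsim\epsilon^\kappa$.

**Assumption 4 (Identification).** For some $L,\alpha>0$, we have $\|\theta-\theta_0\|\le LK^\alpha$ on an open neighborhood $U$ of $\theta_0$.

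**Theorem 4.** *Let Assumptions 1–3 hold, with $\epsilon_n\to0$ and $C_n\delta_n=o(\epsilon_n)$. Put $c_0=1/(8A^2)$ and $\lambda_n=\epsilon_n+t_n$, where*

$$
t_n\gg C_n\delta_n+\sqrt{n^{-1}\log(1/\epsilon_n)}. \tag{3}
$$

*In particular, $\lambda_n$ may be the radius (1). Then*

$$
P_0^{(n)}\Pi\big(K>\lambda_n\mid\hat K\le\epsilon_n,\ \hat d\le C_n\delta_n\big)\to0. \tag{4}
$$

*If the training gap satisfies*

$$
\Pi(\Delta>c_0t_n^2)=o_P(\epsilon_n^{\kappa/2}), \tag{T}
$$

*then*

$$
P_0^{(n)}\Pi\big(K>\lambda_n\mid\hat K\le\epsilon_n\big)\to0. \tag{5}
$$

*If Assumption 4 also holds and $\{K\le\lambda_n\}\subset U$ for large $n$, then $K>\lambda_n$ may be replaced by $\|\theta-\theta_0\|>L\lambda_n^\alpha$ in (4) and (5).*

The proof is in Appendix B.4. Statement (4) is what the argument of WKR addresses, and (5) is their printed conclusion. Condition (3) allows radii smaller than (1), since it contains no negative power of $\epsilon_n$.

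**Remark 5 (The Training Gap).** Take the radius (1), and suppose that $\mathbb E(\Delta_+/\delta_n^2)^{1/4}$ is bounded uniformly in $n$ and $\theta$. Markov's inequality gives

$$
P(\Delta>c_0t_n^2)\lesssim(\delta_n/t_n)^{1/2}\le(M_nC_n)^{-1/2}\epsilon_n^{\kappa/2},
$$

so (T) holds. The conclusion of WKR therefore follows, with their radius, as soon as $O_P(\delta_n^2)$ is read as a bound in mean.

The usual way of verifying Assumption 1 already gives such a bound. Suppose that $\hat D$ maximizes $\mathbb M$ up to a deterministic $O(\delta_n^2)$. Suppose also that for each $\theta$ some nonrandom $D^*\in\mathcal D_n$ makes $\mathbb M(D_\theta)-\mathbb M(D^*)$ have mean $O(\delta_n^2)$ and variance $O(\delta_n^2/n)$, uniformly in $\theta$. Then $\mathbb E\Delta_+\lesssim\delta_n^2+\delta_n/\sqrt n\lesssim\delta_n^2$.

Appendix A shows that (T) cannot be dropped, and that its $o_P$ cannot be replaced by $O_P$.

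**Remark 6 (Identification).** The inclusion $\{K\le\lambda_n\}\subset U$ is implicit in WKR. Some such condition is needed, since a local assumption does not exclude $p_\theta=p_{-\theta}$. The inclusion is automatic when $\lambda_n\to0$, $\Theta$ is compact, $p_\theta$ is continuous in $\theta$, and $\theta_0$ is identifiable. In that case $K$ is lower semicontinuous by Fatou's lemma, and so is bounded away from zero outside $U$.

### 3.3 Limiting Shape of the Posterior

**Assumption 5.** The point $\theta_0$ is interior to $\Theta$, and the prior has a density that is continuous and positive there. Outside each neighborhood of $\theta_0$, $K$ is bounded away from zero. As $\theta\to\theta_0$, $K=\frac12(\theta-\theta_0)'I(\theta-\theta_0)(1+o(1))$ with $I$ positive definite.

**Corollary 7.** *Let Assumption 5 hold, and let the hypotheses for (5) hold with some $t_n=o(\epsilon_n)$. Then the total variation distance between the ABC posterior of $\epsilon_n^{-1/2}(\theta-\theta_0)$ and the uniform law on $\{w:w'Iw\le2\}$ tends to zero in mean.*

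The proof is in Appendix B.5. The shape theorem of WKR gives weak convergence on average when $\delta_n=o(\epsilon_n^{\kappa+1})$. In that regime (1) has $t_n=o(\epsilon_n)$ for slowly growing $M_n$ and $C_n$, so the corollary applies under the moment bound of Remark 5.

## 4. Discussion

The two ways in which ABC can err require different levels of control. Nearby parameters need only be accepted with probability tending to one, and a bound in probability on the training gap ensures this. Distant parameters must be accepted with probability much smaller than the prior mass near $\theta_0$. Lemma 3 shows that sampling error meets this second requirement at an exponential rate, so the only remaining obstacle is a large training gap. We have treated the accept/reject kernel only. The exponentially weighted posterior of WKR is a separate question.

## Appendix A. A Bound in Probability Is Not Enough

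The following example satisfies Assumptions 1–4, both in our form and as printed by WKR, and trains the classifier exactly. Nevertheless (5) fails. The example is not used in Appendix B.

*The model.* Give $\Theta=[0,1/2]$ the uniform prior and let $\theta_0=0$. Let $p_\theta$ equal $1-\theta$ on $[0,1]$ and $\theta$ on $(1,2]$. Then $K=-\log(1-\theta)\in[\theta,2\theta]$, so Assumptions 3 and 4 hold with $\kappa=2$ and $L=\alpha=1$. Take

$$
m=n,\qquad\delta_n=n^{-1/2},\qquad\epsilon_n=n^{-1/6},\qquad M_n=C_n=\log n.
$$

The radius (1) then tends to zero.

*The classifier.* For $s\in[0,1/2]$, let $D^{(s)}$ equal $1/(2-s)$ on $[0,1]$, $1-e^{-2n}$ on $S_n=(1,1+\epsilon_n/n]$, and $1/n$ elsewhere. The sieve consists of these functions and the constant $1/2$. Let $\hat D$ maximize $\mathbb M$, with a fixed rule for ties. All classifiers are constant on $[0,1]$, so the posterior does not depend on $\mathbf X$.

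*The assumptions.* Let $W$ be the event that some fake observation lies in $S_n$, so that $P(W)\le\epsilon_n$. Outside $W$, comparison with $D^{(\theta)}$ gives $\Delta\le-\log(1-1/n)\le2/n$. Hence $\Delta\le O_P(\delta_n^2)$ uniformly in $\theta$, and $\Pi(\Delta>c_0t_n^2)\le\epsilon_n=\epsilon_n^{\kappa/2}$ for large $n$.

The family $D^{(s)}$ is monotone in $s$, with $d_\theta(D^{(s)},D^{(s')})\asymp|s-s'|$. Thus $N_{[]}(\eta,\mathcal D(R),d_\theta)\lesssim R/\eta$ for $\eta\le R$, which gives (2) with $\beta=1$.

On the support of $P_0$ we have $p_0/p_\theta\le2$. There the oracle and all classifiers take values in $[1/2,2/3]$, and brackets can be clipped to this range. The ratios $v$ in Assumption 2 are therefore at most $3/2<25/16$, and both bracket moments are $O(d_\theta(l,u)^2)$.

*Failure of concentration.* On $W$, every $s$ has $\mathbb M(D^{(s)})\le-2<\mathbb M(1/2)$. Hence $\hat D=1/2$ and $\hat K=0$, and the draw is accepted. For $\theta\ge1/4$ we have $P(W)\ge1-e^{-\epsilon_n/4}\ge\epsilon_n/8$, so

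$$
\Pi(\theta\ge1/4,\ \hat K\le\epsilon_n)\ge\epsilon_n/16.
$$

On the other hand, Lemma 3(a) and (b) with $r=\epsilon_n/(2A)$ give, for large $n$,

$$
\Pi(\hat K\le\epsilon_n)\le\Pi(K\le2\epsilon_n)+\Pi(W)+O(e^{-cn\epsilon_n^2})\le6\epsilon_n.
$$

The posterior thus keeps mass at least $1/96$ on $\{\theta\ge1/4\}$.

## Appendix B. Proofs

Every deviation bound below comes from Chernoff's argument in the following form. If $Qe^g<\infty$, then $\mathbb E\,e^{k\mathbb Q_kg}=(Qe^g)^k\le e^{k(Qe^g-1)}$. Markov's inequality therefore gives, for $x>0$,

$$
\Pr\big(\mathbb Q_kg>Qe^g-1+x\big)\le e^{-kx}. \tag{6}
$$

### B.1 Proof of Lemma 1

Norms are those of $L^2(Q)$. The function $\phi(x)=\log\frac{1+x}2$ is increasing and 1-Lipschitz on $[0,\infty)$, and

$$
\log x\le2\phi(x)\le x-1. \tag{7}
$$

For $j\ge0$, cover $\mathcal F$ by a minimal number $N_j$ of brackets of size $\eta_j=2^{-j}R$. Given $f\in\mathcal F$, choose at each level a bracket containing $f$, and call its upper end $u_j$. Put

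$$
f_j=\min(u_0,\dots,u_j),\qquad g_0=\phi(f_0),\qquad g_j=\phi(f_j)-\phi(f_{j-1})\quad(j\ge1).
$$

Then $f_0\ge f_1\ge\dots\ge f$ and $\|f_j-f\|\le\eta_j$. As $f$ varies, $g_j$ ranges over at most $N_0\cdots N_j$ functions.

We claim that

$$
Q(e^{\tau g_j}-1-\tau g_j)\le2\tau^2\eta_j^2 \tag{8}
$$

for all $\tau>0$ if $j\ge1$, and for $0<\tau\le1$ if $j=0$.

For $j\ge1$ we have $0\le-g_j\le f_{j-1}-f$, so $\|g_j\|\le2\eta_j$. The claim follows from $e^y-1-y\le y^2/2$ for $y\le0$.

For $j=0$ we have $\|f_0-1\|\le2\eta_0$, so it suffices to bound the integrand by $\tau^2(f_0-1)^2/2$. Where $f_0\le1$, this follows from the same inequality and $|g_0|\le|f_0-1|$. Where $f_0>1$, use $e^y-1-y\le(e^y-1)^2/2$ for $y\ge0$, together with $e^{\tau g_0}-1=(\frac{1+f_0}2)^\tau-1\le\tau(f_0-1)$.

Now set

$$
x_j=\gamma^2R^2+\frac1k\sum_{i\le j}(1+\log N_i),\qquad\tau_j=\frac{\sqrt{x_j}}{\eta_j}.
$$

Write $J=J_{[]}(R,\mathcal F,L^2(Q))$. Since $R\sqrt{1+\log N_0}\le J\le\gamma\sqrt kR^2$, we have $\tau_0^2\le2\gamma^2\le1$. Apply (6) to each possible $\tau_jg_j$ with $x=x_j$, and use (8). Outside an event of probability at most

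$$
\sum_{j\ge0}N_0\cdots N_j\,e^{-kx_j}=e^{-\gamma^2kR^2}\sum_{j\ge0}e^{-(j+1)}\le e^{-\gamma^2kR^2},
$$

we obtain, for all $j$ and all $f$,

$$
(\mathbb Q_k-Q)g_j\le2\tau_j\eta_j^2+x_j/\tau_j=3\eta_j\sqrt{x_j}.
$$

By subadditivity of the square root, $\sum_{j\ge i}\eta_j=2\eta_i$, and monotonicity of bracketing numbers,

$$
\sum_{j\ge0}\eta_j\sqrt{x_j}\le2\gamma R^2+\frac2{\sqrt k}\sum_{i\ge0}\eta_i\sqrt{1+\log N_i}\le2\gamma R^2+\frac{4J}{\sqrt k}\le6\gamma R^2.
$$

Summing the increments gives $(\mathbb Q_k-Q)\phi(f_j)\le18\gamma R^2$ for every $j$. Hence, by (7),

$$
\mathbb Q_k\log f\le2\,\mathbb Q_k\phi(f_j)\le2\,Q\phi(f_j)+36\gamma R^2\le Qf-1+\eta_j+36\gamma R^2.
$$

Let $j\to\infty$. ∎

### B.2 Proof of Lemma 2

Put $a_D=\sqrt{D/D_\theta}$ and $b_D=\sqrt{(1-D)/(1-D_\theta)}$. Both equal 1 at $D=D_\theta$, and

$$
\mathbb M(D)-\mathbb M(D_\theta)=2\,\mathbb P_n\log a_D+2\,\mathbb P_m^\theta\log b_D. \tag{9}
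$$

The densities of $P_0$ and $P_\theta$ with respect to $P_0+P_\theta$ are $D_\theta$ and $1-D_\theta$. The definition of $d_\theta$ therefore gives

$$
\|a_D-a_{D'}\|_{L^2(P_0)}^2+\|b_D-b_{D'}\|_{L^2(P_\theta)}^2\le d_\theta(D,D')^2, \tag{10}
$$

$$
P_0a_D+P_\theta b_D=2-\tfrac12d_\theta(D,D_\theta)^2. \tag{11}
$$

By (10), the monotone maps $D\mapsto a_D$ and $D\mapsto b_D$ carry $d_\theta$-brackets to $L^2$-brackets of no larger size.

Let $\gamma=1/1200$ and $k=\min(n,m)\gtrsim n$. For $R\ge\rho_n$, the right side of (2) is at most $C_n^{\beta-2}\sqrt nR^2$. Hence, for large $n$,

$$
J_{[]}(R,\mathcal D(R),d_\theta)\le\gamma\sqrt k\,R^2\qquad\text{for all }R\ge\rho_n. \tag{12}
$$

For each $R=2^jr$ with $j\ge1$, apply Lemma 1 to $\{a_D:D\in\mathcal D(R)\}$ with the real sample, and to $\{b_D:D\in\mathcal D(R)\}$ with the fake sample. Since $kr^2\ge k\rho_n^2\to\infty$, the total failure probability is at most $2\sum_{j\ge1}e^{-\gamma^2k4^jr^2}\lesssim e^{-cnr^2}$.

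Suppose that no failure occurs and $\hat d>r$. Then $R/2<\hat d\le R$ for one of these radii, and (9) and (11) give

$$
-\Delta\le-\hat d^{\,2}+144\gamma R^2<-R^2/8\le-r^2/2.
$$

Thus $\Delta>r^2/2$. ∎

### B.3 Proof of Lemma 3

*Part (a).* Let $Y=\log(p_0/p_\theta)$. Then $P_0e^{|Y|}\le\Lambda+1$, and $e^{\pm rY}\le1\pm rY+r^2e^{|Y|}$ because $r\le1$. Applying (6) with $g=\pm rY$ and $x=r^2$ gives $|K_n-K|\le(\Lambda+2)r\le Ar$, except with probability $2e^{-nr^2}$.

*Part (b).* Cover $\mathcal D(r)$ by a minimal number $N$ of brackets of size $r$. By (12), $\log N\le\gamma^2kr^2\le kr/2$. If $D\in\mathcal D(r)$ lies in $[l,u]$, then

$$
a_l\le a_D\le a_u,\qquad b_u\le b_D\le b_l.
$$

The functions $l$, $D$ and $u$ are all within $2r$ of $D_\theta$. Also, $P_0|g|\le\sqrt\Lambda\,\|g\|_{L^2(P_\theta)}$ by the Cauchy–Schwarz inequality. So (10) gives

$$
P_0|h-1|\le2\sqrt\Lambda\,r\quad\text{for each of the six functions $h$ above},\qquad P_\theta|b_l-1|\le2r. \tag{13}
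$$

For every bracket, apply (6) with $x=r$ to $\log a_u$ and $\log b_l$ under $P_0$, and to $\log b_l$ under $P_\theta$. Except with probability $3Ne^{-kr}\le3e^{-kr/2}$,

$$
\max\big\{\mathbb P_n\log a_D,\ \mathbb P_n\log b_D,\ \mathbb P_m^\theta\log b_D\big\}\le Ar/5\qquad\text{for all }D\in\mathcal D(r). \tag{14}
$$

By the definition of $\hat K$ and by (9),

$$
K_n-\hat K=2\,\mathbb P_n\log b_{\hat D}-2\,\mathbb P_n\log a_{\hat D}=\Delta+2\,\mathbb P_n\log b_{\hat D}+2\,\mathbb P_m^\theta\log b_{\hat D}. \tag{15}
$$

If (14) holds, $\hat d\le r$ and $\Delta\le r^2/2$, then the last expression is at most $r^2/2+4Ar/5\le Ar$. Together with Lemma 2, this proves (b).

*Part (c).* Take $r=\rho_n$ and use the brackets of Assumption 2. We need lower bounds to match (14). For $0<x\le y\le z$,

$$
\frac1x\le1+2|x-1|+\Big(\frac zx-1\Big)^2+y^{-2}\,\mathbb I\{y\le4/5\}. \tag{16}
$$

For $x\ge1/2$, the first two terms on the right suffice. For $x<1/2$, put $w=z/x$. Then $1/x\le w/y\le w^2/2+y^{-2}/2$. Here $w^2/2\le1+(w-1)^2$, and if $y>4/5$ then $y^{-2}/2<1<2|x-1|$. This proves (16).

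For each bracket, pick a member $D\in\mathcal D(r)$ and apply (16) with $(x,y,z)=(a_l,a_D,a_u)$ and with $(x,y,z)=(b_u,b_D,b_l)$. In both cases Assumption 2 gives $P_0(z/x-1)^2\le\Lambda r$, and in particular $x>0$ almost surely. Together with (13), it also gives

$$
P_0\big[y^{-2}\mathbb I\{y\le4/5\}\big]\le\Lambda P_0(y\le4/5)\le5\Lambda P_0|y-1|\le10\Lambda^{3/2}r.
$$

Integrating (16) shows that $P_0(1/a_l)$ and $P_0(1/b_u)$ are at most $1+15\Lambda^{3/2}r$. Apply (6) with deviation $r$ to $\log(1/a_l)$ and $\log(1/b_u)$. Except with probability $2Ne^{-nr}\le2e^{-kr/2}$,

$$
\min\big\{\mathbb P_n\log a_D,\ \mathbb P_n\log b_D\big\}\ge-16\Lambda^{3/2}r\qquad\text{for all }D\in\mathcal D(r).
$$

If $\hat d\le r$, this bound, (14) and the first equality in (15) give $|\hat K-K_n|\le2(11+16)\Lambda^{3/2}r\le Ar$. ∎

### B.4 Proof of Theorem 4

For any events $E$, $G$ and $B$ with $\Pi(B)>0$,

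$$
\Pi(E\mid G)\le\frac{\Pi(E\cap G)+\Pi(B\setminus G)}{\Pi(B)}. \tag{17}
$$

To see this, add $\Pi(B\setminus G)$ to the numerator and denominator of $\Pi(E\cap G)/\Pi(G)$. The ratio does not decrease, and the new denominator is at least $\Pi(B)$. If $\Pi(G)=0$, the right side of (17) equals 1, so the bound holds however the posterior is defined.

Let $G$ be the conditioning event in (4) or (5), and take

$$
E=\{K>\lambda_n\},\qquad B=\{K\le\epsilon_n-2A\rho_n\}.
$$

For large $n$, $B$ contains $\{K<\epsilon_n/2\}$, so $\Pi(B)\gtrsim\epsilon_n^{\kappa/2}$ by Assumption 3. Posterior probabilities are bounded, so it suffices to show that both terms in the numerator of (17) are $o_P(\Pi(B))$.

*Nearby parameters are accepted.* By Assumption 1, $P(\Delta>\rho_n^2/2)\to0$ uniformly in $\theta$. Lemma 2 and Lemma 3(a) and (c), with $r=\rho_n$, then show that $\hat d\le\rho_n$ and $\hat K\le K+2A\rho_n$ with probability tending to one, uniformly in $\theta$. Hence

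$$
P_0^{(n)}\Pi(B\setminus G)\le\Pi(B)\sup_{\theta\in B}P(G^c)=o(\Pi(B)).
$$

*Distant parameters are rejected.* Put $r=t_n/(2A)$, so that $r^2/2=c_0t_n^2$ and $r\ge\rho_n$ for large $n$. If $r>1$, then $E$ is empty, because $K\le\log\Lambda<2A$ by Jensen's inequality. Suppose that $r\le1$. On $E\cap G$ we have $K-\hat K>2Ar$, so either $K-K_n>Ar$ or $K_n-\hat K>Ar$.

For (4), this places $E\cap G$ in the union of the events in Lemma 3(a) and (c). For (5), it places $E\cap G$ in the union of the events in Lemma 3(a) and (b) and the event $\{\Delta>c_0t_n^2\}$.

The events of Lemma 3 have probability $o(\epsilon_n^{\kappa/2})$ uniformly in $\theta$, since $nr^2\gg\log(1/\epsilon_n)$ and $n\rho_n\gg\sqrt n\gg1/\epsilon_n$. By Fubini's theorem and Markov's inequality, their $\Pi$-probabilities are $o_P(\epsilon_n^{\kappa/2})$. Condition (T) says the same of $\{\Delta>c_0t_n^2\}$. Thus $\Pi(E\cap G)=o_P(\Pi(B))$ in both cases, which proves (4) and (5).

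Finally, under the last hypothesis of the theorem, $K\le\lambda_n$ implies $\|\theta-\theta_0\|\le L\lambda_n^\alpha$. ∎

### B.5 Proof of Corollary 7

Keep $B$ as above and let $G=\{\hat K\le\epsilon_n\}$. For an arbitrary event $E$, (17) gives

$$
\Pi(E\mid G)-\Pi(E\mid B)\le\frac{\Pi(G\setminus B)+\Pi(B\setminus G)}{\Pi(B)}\le\frac{\Pi(K\le\lambda_n)-\Pi(B)}{\Pi(B)}+o_P(1).
$$

The last step uses the two estimates of Appendix B.4, and the bound does not depend on $E$.

Both $\lambda_n$ and $\epsilon_n-2A\rho_n$ equal $\epsilon_n(1+o(1))$. By Assumption 5, the images of $\{K\le\lambda_n\}$ and $B$ under $\theta\mapsto\epsilon_n^{-1/2}(\theta-\theta_0)$ therefore lie between $(1\pm o(1))$-dilates of $\{w:w'Iw\le2\}$. On these sets the prior density converges uniformly to a positive constant. Hence the last fraction tends to zero, and the image of $\Pi(\,\cdot\mid B)$ converges in total variation to the uniform law on the ellipsoid. Total variation distance is bounded, so convergence in probability gives convergence in mean. ∎
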